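# Shape Constraints of Any Order Accelerate Kernel Density Estimation in Hellinger Loss

Claude

*Autonomous unpublished manuscript*

**Abstract**

A valid shape constraint is commonly thought to bring no first-order gain to a smooth density estimator. We show that this is false in squared Hellinger loss once the density may approach zero. For $\beta$-Hölder densities on a $d$-dimensional cube, the minimax rate is $n^{-\beta/(\beta+d)}$. Suppose that the $k$th derivative of the density, or of its logarithm, has a fixed sign along every coordinate, where $k\le\beta$. Under a growth condition where the density is small, projecting a rate-optimal variable-bandwidth kernel estimator onto the constraint improves its rate to
$$n^{-(\beta+k)/(\beta+k+d)}+n^{-(\beta+1)/(\beta+d)}.$$
This is the minimax rate, with or without the growth condition, under coordinatewise monotonicity, convexity, log-concavity, and their higher-order analogues. A polynomial gain occurs even at a fixed density that satisfies the constraint strictly inside the cube. For $k\ge2$, no vanishing global bandwidth for a bounded, compactly supported kernel attains this rate. We also find the minimax rate for $\beta$-Hölder log-concave densities on $\mathbb R^d$ with bounded second moment, for all $d$ and all $\beta>0$. All rates are up to logarithmic factors.

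## 1 Introduction

One of the main reasons for imposing a shape constraint on a kernel estimator is the hope of a more accurate estimate. Asymptotic theory has given this hope little support. Kiefer (1982) shows that order restrictions do not improve the usual rates for smooth curves, and Efromovich (2001) reaches a similar conclusion for the minimax constant. Mammen (1991) finds that the effect of monotonizing a kernel regression estimator is of higher order.

Du, Parmeter, and Racine (2022), building on Hall and Huang (2002), give a unified method for constraining derivatives of any order of a kernel density estimator or its logarithm. In their theory, the constrained and unconstrained estimators eventually coincide when the constraint holds strictly. They therefore expect no large-sample gain, and ask about gains of higher order. However, they assume that the density is bounded away from zero, and note that this is problematic for the normal and exponential densities.

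We show that this assumption hides a first-order gain. We use squared Hellinger loss, which is standard in shape-constrained density estimation. Our main result is that one kernel estimator, tuned for the unconstrained problem, becomes polynomially more accurate when it is projected onto a valid coordinatewise constraint of any order $k\le\beta$. Under a growth condition on the density, it attains the constrained minimax rate, which we determine. In dimension one, and more generally when $d(k-1)\le\beta+k$, *a constraint of order $k$ is worth $k$ additional derivatives*.

The intuition comes from the inequality
$$(\sqrt g-\sqrt f)^2\le |g-f|\,|\log g-\log f|. \tag{1.1}$$
At resolution $h$, smoothness makes the first factor of order $h^\beta$. A sign constraint is unchanged when the density is multiplied by a small constant. It therefore controls *relative* error, and makes the second factor typically of order $h^k$.

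Several ingredients of our approach have precedents. The slow Hellinger rate for smooth densities that approach zero goes back to Birgé (1986). Bandwidths tied to the level of the density are studied by Patschkowski and Rohde (2016), and our growth condition is closely related to the flatness condition of Ray and Schmidt-Hieber (2017). Smoothing followed by projection is treated by Mammen et al. (2001) and, with a likelihood criterion, by Eggermont and LaRiccia (2000). For the different problem of univariate score estimation, Lewis et al. (2025) find that smoothness and log-concavity together give a faster rate than either alone.

For log-concave densities on $\mathbb R^d$, the minimax rate is $n^{-4/5}$ when $d=1$ and, up to logarithms, $n^{-2/(d+1)}$ when $d\ge2$ (Kim and Samworth 2016; Kur, Dagan, and Rakhlin 2019). For $d\ge3$, this is slower than the rate $n^{-4/(d+4)}$ predicted by Seregin and Wellner (2010). The closest result under added smoothness is that of Feng et al. (2021). For $d=3$ and $1<\beta\le3$, they bound the risk of the maximum likelihood estimator by $n^{-\min\{(\beta+3)/(\beta+7),\,4/7\}}$, up to logarithms. We obtain matching upper and lower minimax exponents over Hölder balls for every $d$ and $\beta$.

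Section 2 describes the constraints and the estimator, Section 3 states the results, and Section 4 concludes. All proofs are in Section 5.

## 2 Shape-Constrained Kernel Density Estimation

Let $X_1,\dots,X_n$ be independent draws from a density $f$ on $\mathcal J=[0,1]^d$. Write $H^2(f,g)=\int(\sqrt f-\sqrt g)^2$ and $\ell=\log n$.

Put $q=\lceil\beta\rceil$. The Hölder ball $\mathcal H(\beta,L)$ consists of the densities whose derivatives of orders $0,\dots,q-1$ are bounded by $L$, and whose derivatives of order $q-1$ are Hölder continuous with exponent $\beta-q+1$ and constant $L$. Let $\mathcal P$ be the space of polynomials of degree less than $q$ in each variable.

### 2.1 The Constraints

A *segment* is the intersection of $\mathcal J$ with a line parallel to a coordinate axis. A function on an open interval has a *signed $k$th derivative* if it is continuous and its $k$th distributional derivative is nonnegative or nonpositive.

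Let $\mathcal S(k,m)$ be the set of Borel densities $g$ with the following property. Every segment can be cut into at most $m$ open intervals, on each of which either $g$ or $\log g$ has a signed $k$th derivative. The cuts and signs may depend on the segment. The two basic subclasses are as follows.

- $\mathcal C_k\subset\mathcal S(k,1)$: the $k$th derivative of $g$ is nonnegative along every segment.
- $\mathcal C_k^{\log}\subset\mathcal S(k,3)$: on every segment, $\{g>0\}$ is an interval, inside which the $k$th derivative of $(-1)^{k-1}\log g$ is nonnegative.

The case $k=1$ is monotonicity. For $k=2$, we obtain coordinatewise convexity and coordinatewise log-concavity. The class $\mathcal S(k,m)$ also accommodates a bounded number of modes or inflection points.

### 2.2 The Unconstrained Estimator

Define
$$N=n/\ell,\qquad h(\tau)=(\tau/N)^{1/(2\beta+d)},\qquad h_0=N^{-1/(\beta+d)},\qquad \rho=h_0^\beta .$$
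The bandwidth $h(\tau)$ balances bias and noise where the density has height $\tau$. Note that $h(\rho)=h_0$.

We use two Borel kernels, $K_h(x,y)$ and $K_h^+(x,y)$, on $\mathcal J\times\mathcal J$. Both are bounded in absolute value by a constant times $h^{-d}$, and vanish outside the *window* $|x-y|_\infty\le h$. The first satisfies $\int K_h(x,y)P(y)\,dy=P(x)$ for $P\in\mathcal P$. The second is nonnegative and integrates to one in $y$. Products of local polynomial boundary kernels and truncated, renormalized Epanechnikov kernels are respective examples.

Split the sample into halves. Let $w$ be $\rho$ plus the histogram of the first half, using dyadic cells with side in $[h_0,2h_0)$. Put
$$K(x,y)=\begin{cases}K_{h(w(x))}(x,y)&\text{if }w(x)>\rho\ell,\\ K^+_{h(w(x))}(x,y)&\text{otherwise.}\end{cases}$$
Let $\check f(x)$ be the average of $K(x,X_i)$ over the second half. The unconstrained estimator is $\tilde f=\max(\check f,0)$. It depends on $\beta$, but not on the constraint.

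### 2.3 Imposing the Constraints

Given $\mathcal C\subset\mathcal S(k,m)$, the constrained estimator $\hat f$ is any measurable choice that maximizes, to within $1/n$,
$$\Lambda(g)=\int_{\mathcal J}(\tilde f+n^{-1})\log(g+n^{-1})\quad\text{over }g\in\mathcal C,\ g\le n. \tag{2.1}$$
This is a convex program when $\mathcal C$ is convex, as $\mathcal C_k$ is. Because $\mathcal C$ is arbitrary, further valid constraints, including smoothness, can be imposed simultaneously.

For log-concavity, we may instead maximize, to within $1/n$,
$$\int_{\mathcal J}\tilde f\log g\quad\text{over log-concave densities }g\le n\text{ on }\mathcal J. \tag{2.2}$$
Apart from the bound on $g$, this is the log-concave projection of Dümbgen, Samworth, and Schuhmacher (2011).

Like Du, Parmeter, and Racine (2022), we smooth without reference to the constraint, and then stay as close as possible to the unconstrained estimate. Unlike them, we use a likelihood criterion and a variable bandwidth, and we optimize over functions rather than kernel weights.

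## 3 Theoretical Properties of the Constrained Estimator

The constants $c,C>0$ depend only on $d,k,m,\beta,L$, the constant $B$ below, and the kernels. We write $a\asymp b$ if $cb\le a\le Cb$, and $a\preceq b$ if $a\le C\ell^{C}b$ for all large $n$. Put
$$r_n=n^{-(\beta+k)/(\beta+k+d)}+n^{-(\beta+1)/(\beta+d)}.$$

**Assumption A1.**

i) $f\in\mathcal H(\beta,L)$.

ii) $f(y)\le B\{f(x)+|x-y|^\beta\}$ for all $x,y\in\mathcal J$.

Part ii) allows $f$ to vanish on open sets. It holds whenever $f^{1/\beta}$ is Lipschitz. Section 5.4 shows that it also holds for every $\beta$-Hölder log-concave density on $\mathbb R^d$.

### 3.1 The Gain from Imposing a Constraint

**Theorem 1** (Constrained estimator)**.** *Let $1\le k\le\beta$.*

*i) For any $\mathcal C\subset\mathcal S(k,m)$, the estimator (2.1) satisfies $EH^2(\hat f,f)\preceq r_n$, uniformly over $f\in\mathcal C$ satisfying Assumption A1.*

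*ii) For $k=2$, the same bound holds for the estimator (2.2), uniformly over log-concave $f$ satisfying Assumption A1.*

*Both parts remain true if $\mathcal J$ is a cube with integer side $R\le\ell^2$.*

For comparison, let $f_*(x)\propto\prod_i\exp(-\Gamma/x_i)$ on $[0,1]^d$, where $\Gamma$ is a large constant depending on $k$. This density satisfies Assumption A1. It also satisfies the inequalities defining $\mathcal C_k$ and $\mathcal C_k^{\log}$ strictly in the interior of $\mathcal J$.

**Theorem 2** (Unconstrained estimators)**.** *Let $1\le k\le\beta$, and let $L$ and $B$ be sufficiently large.*

*i) Uniformly under Assumption A1, $EH^2(\tilde f,f)\preceq n^{-\beta/(\beta+d)}$. Every estimator has maximal risk $\succeq n^{-\beta/(\beta+d)}$ over this class.*

*ii) At the fixed density $f_*$, we have $EH^2(\tilde f,f_*)\succeq n^{-\beta/(\beta+d)}$.*

*iii) Take a fixed bounded kernel supported in $[-1,1]^d$ and a deterministic bandwidth $h\to0$. Suppose that an estimator equals the positive part of the ordinary kernel estimator at all points farther than $h$ from the boundary. Then, its maximal risk over the members of $\mathcal C_k\cap\mathcal C_k^{\log}$ satisfying Assumption A1 is $\succeq n^{-(\beta+1)/(\beta+1+d)}$.*

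Thus, $\tilde f$ is rate optimal for the unconstrained problem. Yet, at $f_*$, imposing a strictly valid constraint divides its risk by a power of $n$. Part iii) shows that, for $k\ge2$, retuning a global bandwidth cannot reproduce the rate $r_n$. It gives no such separation for $k=1$.

### 3.2 Optimality

**Theorem 3** (Minimax rate)**.** *Let $1\le k\le\beta$, let $L$ be sufficiently large, and let $\mathcal C$ be $\mathcal C_k$, $\mathcal C_k^{\log}$, or $\mathcal S(k,m)$. Then,*
$$r_n\preceq\inf_{\hat g}\ \sup_{f\in\mathcal C\cap\mathcal H(\beta,L)}EH^2(\hat g,f)\preceq r_n .$$
*The same holds if Assumption A1 ii) is added, with $B$ sufficiently large.*

The rate $r_n$ is always polynomially faster than that under smoothness alone. For $\beta>k$, it is also polynomially faster than that under the constraint alone, because the lower bound with $\beta=k$ applies to the whole constrained class.

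For example, let $d=1$. For a monotone density with $\beta=2$, neither assumption alone gives better than $n^{-2/3}$, but together they give $n^{-3/4}$. For a convex or log-concave density with $\beta=4$, neither gives better than $n^{-4/5}$, but together they give $n^{-6/7}$.

The first term of $r_n$ dominates when $d(k-1)\le\beta+k$. It comes from wide regions in which the density is low. The second comes from a thin layer along the edge of the support.

### 3.3 Log-Concave Densities with Unbounded Support

Let $\mathcal L(\beta,L)$ be the set of log-concave densities on $\mathbb R^d$ that satisfy the conditions defining $\mathcal H(\beta,L)$ on all of $\mathbb R^d$, and have $\int|x|^2f\le L$.

**Theorem 4** (Log-concavity)**.** *Let $d\ge1$ and $\beta>0$, and let $L$ be sufficiently large.*

*i) Up to logarithmic factors, the minimax squared Hellinger risk over $\mathcal L(\beta,L)$ is $n^{-\alpha}$, where*
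$$\alpha=\begin{cases}(2\beta+2)/(2\beta+d+1)&\text{if }\beta\le1-2/d,\\ 4/(d+4)&\text{if }1-2/d\le\beta\le2,\\ (\beta+2)/(\beta+2+d)&\text{if }\beta\ge2.\end{cases}$$

*ii) If $\beta\ge2$ and $d\le\beta+2$, this rate is attained, up to logarithmic factors, by (2.2) on the centered cube with side $\lfloor\ell^2\rfloor$. The estimate may be any density if an observation falls outside the cube.*

Hence, the exponent predicted by Seregin and Wellner (2010) is correct exactly when $1-2/d\le\beta\le2$. For $d=3$, the exponent $4/7$ is reached at $\beta=1/3$, and is exceeded for $\beta>2$.

## 4 Conclusion

When a smooth density may be small, valid shape constraints can improve the Hellinger rate itself. Under Assumption A1, projecting a single kernel estimator delivers the optimal improvement for coordinatewise constraints of every order $k\le\beta$.

We have not determined the logarithmic factors, and our estimator requires $\beta$ to be known. The upper bounds in Theorem 3 (without Assumption A1 ii)) and Theorem 4 i) use selection from a finite net, rather than a practical algorithm. We also do not claim that enforcing the constraint is the only way to attain these rates. Mixed derivatives, orders that vary across coordinates, and a version based on kernel weights are left open.

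## 5 Technical Appendix

Throughout, $n$ is large and $\operatorname{avg}_Q$ denotes the average over $Q$. Put
$$p=1/k,\qquad M=N^{d/(\beta+k+d)}+h_0^{1-d}.$$
Then, $M/N\preceq r_n$ and $\rho h_0=h_0^{1-d}/N\le M/N$. On a cube of side $s$, any $f\in\mathcal H(\beta,L)$ is within $Cs^\beta$ of a Taylor polynomial belonging to $\mathcal P$.

We use two standard results.

**(B)** (Birgé 2006.) For any finite set $\mathcal G$ of densities, there is an estimator $\hat g$ such that, for every $f$,
$$EH^2(\hat g,f)\le C\Big\{\min_{g\in\mathcal G}H^2(g,f)+(1+\log|\mathcal G|)/n\Big\}.$$
We may apply this to nonzero nonnegative functions, because normalizing such a function at most doubles its Hellinger distance from $f$.

**(A)** (Assouad's lemma; see Tsybakov 2009.) Let $f_\omega$, for $\omega\in\{0,1\}^J$, be densities. Suppose that $H^2(f_\omega,f_{\omega'})$ lies between $c/n$ and $1/(2n)$ times the Hamming distance. Then, every estimator has maximal squared Hellinger risk at least $c'J/n$, where $c'>0$ depends only on $c$.

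### 5.1 Proof of Theorem 1

In this subsection, $\mathcal J$ has integer side $R\le\ell^2$. Dyadic cubes are obtained by repeatedly bisecting its unit cubes.

We first establish four lemmas. Lemma 1 turns the constraint into regularity along segments, Lemma 2 passes to cubes, and Lemma 3 counts the coefficients that matter at each density level. Lemma 4 is needed for log-concavity. Multiscale polynomial approximation in $L_p$, with $p\le1$, is a standard device (DeVore and Popov 1988).

A function with a signed $k$th derivative is monotone on each of at most $k$ subintervals. This has two consequences for $g\in\mathcal S(k,m)$.

**(M)** For any interval $T$, the set $\{g\in T\}$ meets each segment in a bounded number of intervals. For any monotone $\Phi$, the variation of $\Phi(g)$ on each segment is at most $C\sup|\Phi(g)|$.

For a bounded Borel function $u$ and an interval or cube $Q$, define
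$$e(u,Q)=\inf_{P\in\mathcal P}\operatorname{avg}_Q|u-P|^p,\qquad V(u)=\|u\|_\infty^p+\sup\sum_Ie(u,I).$$
The supremum is over all segments and all families of nonoverlapping subintervals $I$ with a common length in $[1/n,1]$. The functional $V$ is subadditive, and $V(u)\le(1+Rn)\|u\|_\infty^p$. If $A$ meets each segment in a bounded number of intervals, then $V(u1_A)\le CV(u)$.

**Lemma 1.** *Let $g\in\mathcal S(k,m)$, with $g\le n$, and let $\tau>0$. Each of $\log(1+ng)$, $\min(g/\tau,1)$, and $\min(g/\tau,1)^{1/2}$ has $V\preceq1$.*

*Proof.* Each function is a sum of a term bounded by $n^{-k}$, possibly the indicator $1\{g\ge\tau\}$, and $O(\ell)$ terms
$$u=\Phi(g/a)1\{a\le g<2a\},\qquad \|\Phi\|_{C^k[1,2]}\le C\ell .$$
It suffices to treat such a $u$.

By (M), a segment can be cut at a bounded number of points, including its ends, so that on each piece either $u=0$ or $u=\Psi(\chi)$. Here, $\chi$ is $g/a$ or $\log(g/a)$, it has a signed $k$th derivative, $|\chi|\le2$, and $\|\Psi\|_{C^k}\le C\ell$.

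Let $W$ be an interval of length comparable to $\delta$, at distance at least $\delta/2$ from the cuts. Integrating $\chi^{(k)}$ against a smooth cutoff shows that its total mass on $W$ is at most $C\delta^{1-k}$. Taylor's formula and $|\chi|\le2$ then give $|\chi^{(j)}|\le C\delta^{-j}$ on $W$, for $j<k$. By the chain rule,
$$|u^{(k)}|(W)\le C\ell\,\delta^{1-k}.$$

Now take nonoverlapping intervals of length $s$. Boundedly many are within $s$ of a cut, and each of these contributes at most $\|u\|_\infty^p$. Group the others according to whether their distance from the cuts lies in $[\delta,2\delta)$, for $\delta=s,2s,4s,\dots$. There are $O(\ell)$ groups. Each has at most $C\delta/s$ members, and is covered by boundedly many intervals $W$.

Taylor's formula gives $e(u,I)\le\{s^{k-1}|u^{(k)}|(\operatorname{int}I)\}^p$. By Hölder's inequality, each group contributes at most
$$s^{1-p}(C\delta/s)^{1-p}(C\ell\,\delta^{1-k})^p\le C\ell^p. \qquad\square$$

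**Lemma 2.** *For any family of axis-parallel cubes in $\mathcal J$ with common side $s\in[1/n,1]$ and bounded overlap, $\sum_Qe(u,Q)\le C(R/s)^{d-1}V(u)$.*

*Proof.* Split an interval $I$ into $2q-1$ equal parts, and draw one uniform point from each odd-numbered part. Let $\Pi$ denote polynomial interpolation at these points. The Lagrange basis is uniformly bounded, so
$$E\operatorname{avg}_I|\Pi v|^p\le C\operatorname{avg}_I|v|^p.$$
Because $\Pi$ reproduces polynomials, it follows that $E\operatorname{avg}_I|v-\Pi v|^p\le Ce(v,I)$.

On $Q$, let $\Pi_1,\dots,\Pi_d$ be independent copies acting on the respective coordinates. Then, $\Pi_1\cdots\Pi_du\in\mathcal P$, and
$$u-\Pi_1\cdots\Pi_du=\sum_i\Pi_1\cdots\Pi_{i-1}(u-\Pi_iu).$$
Hence, $e(u,Q)$ is at most $C$ times the sum, over $i$, of the average of $e(u,I)$ over the sections $I$ of $Q$ in direction $i$. On each segment, the sections of the cubes split into boundedly many nonoverlapping families. Summing over $Q$ and integrating over segments proves the claim. □

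Let $P_Q$ attain $e(u,Q)$. Quasi-norms on the finite-dimensional space $\mathcal P$ are equivalent, so
$$\sup_Q|P_Q|\le C(\operatorname{avg}_Q|u|^p)^{1/p}\le C(\operatorname{avg}_Qu^2)^{1/2}. \tag{5.1}$$
Applying this to $u-P$ gives
$$\sup_Q|u-P_Q|\le C\inf_{P\in\mathcal P}\sup_Q|u-P|. \tag{5.2}$$

Fix a level $\tau\in[\rho,C]$. Let $t=t(\tau)$ be the power of two in $[h(\tau),2h(\tau))$, and put $\eta(s)=(N\tau s^d)^{-1/2}$. Note that $\tau\eta(t)\asymp t^\beta\le C\tau$. We claim that
$$\min\{s^{-d},\,s^{1-d}\eta(s)^{-p}\}\le M\qquad\text{for }s\ge h(\tau). \tag{5.3}$$
Put $h_*=N^{-1/(\beta+k+d)}$. If $s\ge h_*$, use the first entry. Otherwise, $h_0\le s\le h_*$. Because $\tau\le Ns^{2\beta+d}$, the second entry is at most $s^{1-d}(Ns^{\beta+d})^p$. This monomial equals $h_0^{1-d}$ at $h_0$ and $h_*^{-d}$ at $h_*$, which proves (5.3).

For a dyadic cube $Q$ with side $s\in[t,1]$ and parent $Q'$, put
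$$D_Q=(P_Q-P_{Q'})1_Q,\qquad a_Q=\sup|D_Q|,\qquad \eta_Q=\eta(s),$$
where $P_{Q'}=0$ if $s=1$. Let $U=u-\sum_QD_Q$. Thus, $U=u-P_Q$ on each cube of side $t$.

**Lemma 3.** *If $V(u)\preceq1$, then*

*i) $\sum_Q|Q|a_Q^2+\int U^2\le C\ell\int u^2$;*

*ii) $\sum_Q\min(1,a_Q/\eta_Q)+t^{-d}\int\min\{1,|U|/\eta(t)\}\preceq M$;*

*iii) $\sum_Qa_Q\preceq h_0^{1-d}$ and $\int|U|\preceq t$.*

*Proof.* There are $O(\ell)$ scales, so i) follows from (5.1).

We have $a_Q^p\le C\{e(u,Q)+e(u,Q')\}$ for $s<1$, and $a_Q\le C\|u\|_\infty$ for all $s$. Lemma 2 therefore gives
$$\sum_{Q\text{ of side }s}a_Q^p\preceq s^{1-d},\qquad \int|U|^p\preceq t.$$
Part ii) follows from (5.3) and the inequality $\min(1,x)\le\min(1,x^p)$. Part iii) follows because $a_Q$ and $|U|$ are at most $C\|u\|_\infty\preceq1$. □

**Lemma 4.** *Let $f\le L$ be log-concave, either on $\mathcal J$, or on $\mathbb R^d$ with $f(x)\le Ce^{-c|x|}$. Suppose that $\log\max(f,\sigma)$ is $S$-Lipschitz, where $1/n\le\sigma\le1\le S$. Put $\bar f(x)=\sup_yf(y)e^{-S|x-y|}$. Then, $\log\bar f$ is concave and $S$-Lipschitz. On the domain of $f$,*
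$$f\le\bar f\le\max(f,\sigma),\qquad \int(\bar f-f)\preceq\sigma/S.$$

*Proof.* The function $-\log\bar f$ is the infimal convolution of $-\log f$ and $S|\cdot|$, so it is convex and $S$-Lipschitz. The upper bound follows from $f(y)\le\max\{f(x),\sigma\}e^{S|x-y|}$.

For $a<\sigma$, the set $\{\bar f>a\}$ lies within distance $S^{-1}\log(L/a)$ of the convex set $\{f>a\}$. The latter has diameter at most $C\{\ell^2+\log(1/a)\}$. By Steiner's formula, the difference between their volumes is at most $CS^{-1}\{\ell^2+\log(1/a)\}^d$. Integrate over $0<a<\sigma$. □

*Proof of Theorem 1.*

**Step 1: the first half of the sample.** Let $f_Q$ be the average of $f$ on a histogram cell. By Bernstein's inequality, with probability at least $1-1/n$, the histogram is within $C(\sqrt{f_Q\rho}+\rho)$ of $f_Q$ on every cell. Together with Assumption A1 ii), this gives
$$w\asymp f+\rho\quad\text{on }\mathcal J. \tag{5.4}$$
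Because $H^2\le2$, we may condition on a first half for which (5.4) holds. Since $h(w)^\beta\le w$, Assumption A1 ii) also gives $f\le Cw(x)$ on the window of $x$. Put $b=E\check f-f$ and $\xi=\check f-E\check f$.

**Step 2: a basic inequality.** Put
$$F=f+1/n,\qquad v=\log\frac{\hat f+1/n}{F},\qquad \Delta=\{\Lambda(f)-\Lambda(\hat f)\}_+ .$$
Then, $|v|\le3\ell$, and $V(v)\preceq1$ by Lemma 1. Both $f$ and $\hat f$ integrate to one, so
$$\mathrm{KL}:=\int F(e^v-1-v)=-\int Fv\le\int(\tilde f-f)v+\Delta. \tag{5.5}$$
The quantity $e^v-1-v$ is at least $v^2/(2+|v|)$, and at least $(e^{v/2}-1)^2$. Therefore,
$$\int Fv^2\le C\ell\,\mathrm{KL},\qquad H^2(\hat f,f)\le C(\mathrm{KL}+R^d/n). \tag{5.6}$$

**Step 3: level bands and noise bounds.** Partition $\mathcal J$ into the $O(\ell)$ bands $A=\{\tau\le F<2\tau\}$, where $\tau=2^j/n$ and $j\ge0$. For each band, put $\bar\tau=\max(\tau,\rho)$, and define $t$ and $\eta$ at level $\bar\tau$. By (5.4), the bandwidth is comparable to $t$ throughout $A$.

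Call a band *high* if $\tau\ge\rho\ell^2$, and *low* otherwise. On a high band, the kernel reproduces $\mathcal P$.

Let $A^+=\{F<C_1\tau\}$, where $C_1\ge2$ is so large that, for high bands, all windows of points of $A$ lie in $A^+$. Define $\xi_A$ in the same way as $\xi$, but with $K(x,y)1_{A^+}(y)$ in place of $K(x,y)$. Then, $\xi_A=\xi$ on a high band $A$.

With probability at least $1-1/n$,
$$\Big|\int_{Q\cap A}P\,\xi_A\Big|\le C\sup_Q|P|\,\Big(\sqrt{\tau|Q|/N}+1/N\Big) \tag{5.7}$$
for all bands, all dyadic $Q$ with side in $[t,1]$, and all $P\in\mathcal P$. Indeed, the function
$$y\mapsto1_{A^+}(y)\int_{Q\cap A}P(x)K(x,y)\,dx$$
is bounded by $C\sup_Q|P|$, and vanishes outside a set of probability $C\tau|Q|$. Apply Bernstein's inequality and a union bound over the bands, the cubes, and a basis of $\mathcal P$ scaled to each cube.

Next, collect the remaining small terms in
$$Z=\int|\tilde f-\check f|+\sum_A\int_A|\xi_A|1\{|\xi_A|>C_2t^\beta\}+\sum_{A\text{ low}}\int_A\big(|b|+|\xi-\xi_A|\big).$$
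We claim that $EZ\preceq\rho h_0$ when $C_2$ is large.

For $x\in A$, Bernstein's inequality shows that $|\xi(x)|$ and $|\xi_A(x)|$ are at most
$$C\big\{\sqrt{\bar\tau/(Nt^d)}+1/(Nt^d)\big\}\le C_2t^\beta,$$
except with probability $n^{-3}$. Both are always at most $Cn$. This handles the second term of $Z$.

The estimate $\check f(x)$ can be negative only if $w(x)>\rho\ell$. In that case, $f(x)\ge cw(x)$, $|b(x)|\le Ct^\beta$, and $t^\beta\le C\ell^{-1/2}w(x)$. Hence, the same probability bound handles the first term.

On a low band, $t\preceq h_0$, and $f\le C\rho\ell^2$ on all windows. Because $\int K(x,y)\,dy=1$, both $|b(x)|$ and $E|\xi(x)-\xi_A(x)|$ are bounded by
$$Ct^{-d}\int_{|y-x|\le Ct}|\phi(y)-\phi(x)|\,dy,$$
with $\phi=\min(f,C\rho\ell^2)$ and $\phi=\rho\ell^21_{A^+}$, respectively. By (M), each $\phi$ has variation $\preceq\rho$ on every segment. Translating one coordinate at a time shows that the integral of the last display over $x$ is $\preceq\rho t$. This proves the claim.

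**Step 4: the stochastic term.** Work on the event (5.7). Apply Lemma 3 at level $\bar\tau$ to $u=v1_A$, which has $V(u)\preceq1$ by (M). We use
$$x\le\kappa x^2+\kappa^{-1}\min(1,x),\qquad x\ge0,\ 0<\kappa\le1. \tag{5.8}$$
Put $\theta_Q=a_Q\sqrt{N\tau|Q|}\le a_Q/\eta_Q$. By (5.7), (5.8), and Lemma 3,
$$\sum_Q\Big|\int_AD_Q\xi_A\Big|\le\frac CN\sum_Q(\theta_Q+a_Q)\le C\kappa\ell\int_AFv^2+\frac{\ell^CM}{\kappa N}. \tag{5.9}$$

Because $|U|\le C\ell$, the part of $\int_AU\xi_A$ on which $|\xi_A|>C_2t^\beta$ is accounted for by $C\ell Z$. The rest is at most $C_2t^\beta\int|U|$. For a low band, this is $\preceq\rho h_0$, by Lemma 3 iii). For a high band, (5.8) with $x=|U|/\eta(t)$ bounds it by
$$C\kappa\tau\int U^2+\frac{C}{\kappa Nt^d}\int\min\{1,|U|/\eta(t)\}.$$
By Lemma 3, this is again bounded by the right-hand side of (5.9).

**Step 5: the bias on a high band.** For each dyadic cube $Q$ of side $t$ that meets $A$, choose a cube $Q^*\subset\mathcal J$ of side $Ct$ containing the windows of all points of $A\cap Q$. These cubes have bounded overlap.

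By Assumption A1 ii), $f\le C_3\tau$ on $Q^*$. Thus, $f=C_3\tau u_0$ there, where $u_0=\min\{f/(C_3\tau),1\}$. Let $P$ attain $e(f,Q^*)$. By (5.2), $|f-P|\le Ct^\beta\le C\tau\eta(t)$ on $Q^*$. The kernel reproduces $P$, so
$$\frac1\tau\int_{A\cap Q}b^2\le\frac C\tau\int_{Q^*}(f-P)^2\le\frac CN\min\{1,\eta(t)^{-p}e(u_0,Q^*)\}.$$
Lemmas 1 and 2 and (5.3) give $\tau^{-1}\int_Ab^2\preceq M/N$. Hence,
$$\Big|\int_Avb\Big|\le\kappa\int_AFv^2+\frac{\ell^CM}{\kappa N}.$$

**Step 6: conclusion of part i).** Summing over the bands in (5.5) gives
$$\mathrm{KL}\le C\kappa\ell\int Fv^2+\frac{\ell^CM}{\kappa N}+C\ell Z+\Delta.$$
Take $\kappa=c/\ell^2$, so that the first term is at most $\mathrm{KL}/2$, by (5.6). We obtain
$$EH^2(\hat f,f)\preceq r_n+E\Delta. \tag{5.10}$$
So far, we have used only that $\hat f\in\mathcal S(k,m)$ and $\hat f\le n$. For (2.1), the density $f$ is feasible, so $\Delta\le1/n$. This proves i).

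**Step 7: part ii).** Suppose that $f(x)\ge\rho$. Then, $f\le Cf(x)$ on a cube of side $h_0$ containing $x$. The Taylor polynomial at $x$ is also bounded by $Cf(x)$ there, so $|\nabla f(x)|\le Cf(x)/h_0$. Hence, Lemma 4 applies with $\sigma=\rho$ and $S=C/h_0$. It gives $\gamma-1\preceq\rho h_0$, where $\gamma=\int_{\mathcal J}\bar f$.

On the window of any $x$, we have $f\le C\bar f(x)$. If $f(x)\ge\rho$, this follows from Step 1. Otherwise, the bandwidth is at most $Ch_0$, and it follows from the definition of $\bar f$. Therefore, $E\tilde f\le C\bar f$.

Because $\bar f/\gamma$ is feasible in (2.2),
$$\Delta\le\int\tilde f\log\frac{\bar f+1/n}{\bar f/\gamma}+\frac{C\ell R^d}n\le\frac1n\int\frac{\tilde f}{\bar f}+(\gamma-1)\int\tilde f+\frac{C\ell R^d}n .$$
Thus, $E\Delta\preceq\rho h_0$, and (5.10) completes the proof. □

### 5.2 Proof of Theorem 2

We first describe perturbations that also serve for Theorems 3 and 4.

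Let $f_0$ be a fixed density satisfying Assumption A1. Take $J$ disjoint cubes $x_j+[0,h)^d$, on which $f_0\asymp\tau\ge h^\beta$ and the derivatives of $f_0$ of each order $i\le k$ are $O(\tau h^{-i})$. Let $\zeta\ne0$ be smooth, with support in $(0,1)^d$ and integral zero. Put
$$f_\omega=f_0+ah^\beta\sum_j\omega_j\,\zeta\{(\cdot-x_j)/h\},\qquad \omega\in\{0,1\}^J. \tag{5.11}$$
For a small constant $a$, the following statements hold.

- We have $f_0/2\le f_\omega\le2f_0$, and $f_\omega$ satisfies Assumption A1 with constants depending only on $f_0$.
- The derivatives of order $k$ of $f_\omega-f_0$ are $O(ah^{\beta-k})$. Those of $\log f_\omega-\log f_0$ are $O(ah^{\beta-k}/\tau)$, as is seen by rescaling each cube.
- $H^2(f_\omega,f_{\omega'})$ is comparable to $a^2h^{2\beta+d}/\tau$ times the Hamming distance.

If $\tau=nh^{2\beta+d}$, then (A) gives the lower bound $cJ/n$.

**Family I.** Take $f_0=f_*$. It is smooth and $f_*^{1/\beta}$ is Lipschitz, so Assumption A1 holds. For large $\Gamma$,
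$$\partial_i^kf_*=f_*\,(\Gamma/x_i^2)^k\{1+O(1/\Gamma)\}\ge f_*,\qquad (-1)^{k-1}\partial_i^k\log f_*=\frac{\Gamma k!}{x_i^{k+1}}\ge1.$$
For $1/n\le\tau\le1$, consider the slab
$$\Sigma_\tau=\big\{x\in\mathcal J:\ 1\le x_1^{-1}-\Gamma^{-1}\log(1/\tau)\le2,\ \ x_i\ge1/2\text{ for }i\ge2\big\}.$$
It has width at least $c/\ell^2$. On the slab, $f_*\asymp\tau$, and the derivatives of order $i$ are $O(\tau\ell^{2i})$.

Take $h=n^{-1/(\beta+k+d)}$ and $\tau=h^{\beta-k}$, and place $J\succeq h^{-d}$ cubes in $\Sigma_\tau$. For small $a$, every $f_\omega$ belongs to $\mathcal C_k\cap\mathcal C_k^{\log}$. The resulting lower bound is $\succeq n^{-(\beta+k)/(\beta+k+d)}$.

**Family II.** Take $f_0\propto z_+^\beta$, where $z=\sum_ix_i-d/2$. Because $\beta\ge k$, this density belongs to $\mathcal C_k\cap\mathcal C_k^{\log}$. It also satisfies Assumption A1.

For small $h$, take $\tau=h^\beta$. Place $J\asymp h^{1-d}$ cubes in $\{h\le z\le4dh\}$, farther than $h$ from the boundary. On these cubes,
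$$\partial_i^kf_0\asymp h^{\beta-k},\qquad (-1)^{k-1}\partial_i^k\log f_0\asymp h^{-k}.$$
Hence, for small $a$, every $f_\omega$ belongs to $\mathcal C_k\cap\mathcal C_k^{\log}$. With $h=n^{-1/(\beta+d)}$, the lower bound is $cn^{-(\beta+1)/(\beta+d)}$.

*Proof of Theorem 2.*

i) Condition on a first half satisfying (5.4). Where $w>\rho\ell$,
$$E\big(\tilde f^{1/2}-f^{1/2}\big)^2\le E(\check f-f)^2/f\le Ch(w)^{2\beta}/w\le C\rho.$$
Elsewhere, the left-hand side is at most $E\tilde f+f\le C\rho\ell$. The failure of (5.4) contributes $C/n$, because $E\tilde f\le C$ for every first half. For the lower bound, use Family I with $k=0$ and no constraint.

ii) Suppose that the windows of the points of $\Sigma_\tau$ have radius at most $h'\le\ell^{-3}$, where $\tau=1/\{\ell n(h')^d\}$. Then, $f_*\le C\tau$ on each window, so the window is empty with probability at least $1-C/\ell$. In that case, the estimate at the center of the window is zero. The risk is therefore at least
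$$c\tau|\Sigma_\tau|\succeq1/\{n(h')^d\}. \tag{5.12}$$
Under (5.4), this applies with $h'=Ch_0$, which proves ii).

iii) Put $h_1=n^{-1/(\beta+1+d)}$. If $h\le h_1$, use (5.12) with $h'=h_1$. The part of the slab near the boundary is negligible.

Suppose that $h>h_1$, and denote the kernel by $G$. By the Riemann–Lebesgue lemma, we can choose a rapidly oscillating $\zeta$ with $\|G*\zeta\|_1\le\|\zeta\|_1/2$. Take Family II with this $\zeta$ and this $h$. Let $f_1$ be the member with all $\omega_j=1$, and let $W$ be the union of the cubes.

We have $\|f_1-f_0\|_1\asymp h^{\beta+1}$, and smoothing with $G_h=h^{-d}G(\cdot/h)$ at least halves this distance. Hence, for one $f\in\{f_0,f_1\}$,
$$\int_W|(G_h*f)_+-f|\ge ch^{\beta+1}.$$
On $W$, the kernel estimator has standard deviation $O\{(h^{\beta-d}/n)^{1/2}\}=o(h^\beta)$. Its positive part $g$ therefore satisfies
$$E\int_W|g-f|\ge ch^{\beta+1},\qquad E\int_W(g+f)\le Ch^{\beta+1}.$$
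The Cauchy–Schwarz inequality gives $EH^2(g,f)\ge ch^{\beta+1}\ge ch_1^{\beta+1}$. □

### 5.3 Proof of Theorem 3

Families I and II give the lower bounds. For the upper bound, let $f\in\mathcal S(k,m)\cap\mathcal H(\beta,L)$. We construct $g$ with $H^2(f,g)\preceq M/N$ from $\preceq M$ polynomial pieces.

**Step 1: a partition.** Put $\psi=\log(f+\rho)$ and $s_0=t(\rho)$. The function $\psi$ is Lipschitz, and $\int|\nabla\psi|\le C\ell$ by (M).

Call a dyadic cube of side at least $s_0$ *rough* if
$$\operatorname{avg}_Q|\psi-\operatorname{avg}_Q\psi|>1/\ell .$$
By Poincaré's inequality, there are at most $C\ell^2s^{1-d}$ rough cubes of side $s$. Starting from $\mathcal J$, bisect every cube of side greater than $s_0$ that is, or contains, a rough cube. The resulting partition has $\preceq h_0^{1-d}$ members, which we call *leaves*.

We claim that $\psi$ has bounded oscillation on any leaf of side greater than $s_0$. Such a leaf contains no rough cube. Within it, the averages of $\psi$ over a cube and its parent differ by at most $2^d/\ell$. Hence, the averages over all its cells of side $s_0$ are within $C$ of one another.

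On one such cell $Q$, put $\mu=\exp(\operatorname{avg}_Q\psi)\ge\rho$. By Markov's inequality, $|f+\rho-\mu|\le3\mu/\ell$ on at least half of $Q$. On that half, the Taylor polynomial $T$ satisfies $|T+\rho-\mu|\le C(\mu/\ell+\rho)$. A polynomial in $\mathcal P$ that is bounded by one on half of a cube is bounded by $C$ on the whole cube (the Remez inequality). Therefore,
$$|f+\rho-\mu|\le C(\mu/\ell+\rho)\quad\text{on }Q.$$
Because $f+\rho\ge\rho$ and $\mu\ge\rho$, this gives $f+\rho\asymp\mu$ on $Q$, proving the claim.

To each leaf of side greater than $s_0$, assign the largest level $\tau=2^j\rho$, with $j\ge0$, that does not exceed $\inf(f+\rho)$ on the leaf. Then, $f\le C_4\tau$ there, and $f\ge\tau/2$ if $j\ge1$.

**Step 2: small leaves.** On leaves of side $s_0$, and on leaves of side less than $t(\tau)$, let $g$ be the positive part of a Taylor polynomial. The squared Hellinger error is at most $Cs_0^{\beta+d}\le C/N$ in the first case. In the second, $j\ge1$, and the error is at most $Ct^{2\beta+d}/\tau\le C/N$. The total is $\preceq M/N$.

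**Step 3: the other leaves.** Let $W$ be the union of the remaining leaves of level $\tau$. It is a union of dyadic cubes of side $t=t(\tau)$. Put $u=\min\{f/(C_4\tau),1\}$ if $j\ge1$, and let $u$ be the square root of this function if $j=0$.

Apply Lemmas 1 and 3, and let $u'$ be the sum of those $D_Q$ with $a_Q>\eta_Q$. It has $\preceq M$ terms.

On $W$, we have $|U|\le C\eta(t)$. For $j\ge1$, this follows from (5.2). For $j=0$, it holds because $\eta(t)\asymp1$. Applying the Cauchy–Schwarz inequality across scales, and then Lemma 3 ii), gives
$$\tau\int_W(u-u')^2\le\frac{C\ell}N\Big[\sum_Q\min(1,a_Q/\eta_Q)+t^{-d}\int\min\{1,|U|/\eta(t)\}\Big]\preceq\frac MN .$$
On $W$, set $g=C_4\tau u'_+$ if $j\ge1$, and $g=C_4\tau(u')^2$ if $j=0$. In both cases,
$$\int_W(\sqrt f-\sqrt g)^2\le C\tau\int_W(u-u')^2.$$
Summing over the $O(\ell)$ levels gives $H^2(f,g)\preceq M/N$.

**Step 4: counting.** The function $g$ is specified by $\preceq M$ dyadic cubes, levels, and polynomials. In coordinates scaled to each cube, the coefficients are bounded. Rounding them to multiples of $n^{-2}$ changes $g$ by at most $1/n$. The rounded functions form a set with log-cardinality $\preceq M$, and (B) completes the proof. □

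### 5.4 Proof of Theorem 4

We begin with three facts about $f\in\mathcal L(\beta,L)$.

*Tails.* We have $\sup f\ge c$ and $f(x)\le Ce^{-c|x|}$. Indeed, the bounds on $f$ and on its second moment bound its mean, and bound the eigenvalues of its covariance above and below. Furthermore, isotropic log-concave densities have a common envelope $C_de^{-c_d|x|}$ (Kim and Samworth 2016).

*Growth.* Assumption A1 ii) holds on $\mathbb R^d$. On the line through $x$ and $y$, we have $f\le f(x)$ on one of the two half-lines starting at $x$. The Taylor polynomial at $x$ along this line is therefore bounded by $f(x)+C|x-y|^\beta$ on an interval of length $|x-y|$ ending at $x$. Its value at $y$ is at most $C$ times this bound, and hence so is $f(y)$.

*Slopes.* Where $f(x)>0$, every supergradient of $\log f$ has norm at most
$$Cf(x)^{-1/\beta}. \tag{5.13}$$
For $\beta>1$, the Taylor polynomial at $x$ is bounded by $Cf(x)$ on the ball of radius $f(x)^{1/\beta}$, which bounds its gradient. For $\beta\le1$, let a supergradient have norm $S$. Moving a distance $1/S$ against it divides $f$ by at least $e$, so $(1-1/e)f(x)\le LS^{-\beta}$.

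**Part ii).** All observations lie in the cube, except with probability $o(1/n)$. Conditionally on this event, they are drawn from the normalized restriction of $f$. That density satisfies Assumption A1, and its squared Hellinger distance from $f$ is $o(1/n)$. Now apply Theorem 1 ii), noting that the first term of $r_n$ dominates when $d\le\beta+2$.

For part i), we adapt the parallel-surface argument of Dudley (1974) to a thin layer.

**Lemma 5.** *Let $\varphi$ be finite and convex on $\mathbb R^d$, with a measurable choice of subgradient $\nabla\varphi$. Let $G$ be a Borel subset of a ball of radius $\lambda\ge1$. Suppose that, on $G$, the oscillation of $\varphi$ is at most one and $S\le\max(1,|\nabla\varphi|)\le2S$, where $S\ge1$. Then, $|G|\le C\lambda^d/S$. Moreover, for $0<a\le1$, there are at most $C\lambda^dS^{(d-1)/2}a^{-d/2}$ tangent planes at points of $G$ whose maximum is at least $\varphi-a$ on $G$.*

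*Proof.* By convexity, $\int_G|\partial_i\varphi|\,dx_i\le2$ along each line in direction $i$. This gives the volume bound for $S>1$. It is trivial for $S=1$.

Put $\phi=(\varphi-\inf_G\varphi)/\sqrt S$. For $x\in G$, define
$$X=(x,\phi(x)),\qquad \nu=\frac{(\nabla\phi(x),-1)}{\sqrt{1+|\nabla\phi(x)|^2}},\qquad Y=X+\nu .$$
For two points $x,x'$, convexity makes both $\langle\nu',X'-X\rangle$ and $\langle\nu,X-X'\rangle$ nonnegative. Their sum is $\langle\nu-\nu',X-X'\rangle\le|Y-Y'|^2/4$. Hence,
$$\varphi(x)-\varphi(x')-\langle\nabla\varphi(x'),x-x'\rangle\le\sqrt5\,S\langle\nu',X'-X\rangle\le S|Y-Y'|^2.$$
It therefore suffices to take tangents at a maximal $\sqrt{a/S}$-separated set of the points $Y$.

To count them, group the points by an index $i$ and a sign such that $\pm\nu_i\ge(2d)^{-1/2}$. If $S>1$, we can choose $i\le d$. Since $\langle\nu,Y'-Y\rangle\le0$ for every pair, deleting coordinate $i$ reduces distances within a group by at most a constant factor.

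The projected points lie in a $d$-dimensional box with sides at most $C\lambda$. If $S>1$, its last side is at most $CS^{-1/2}$. Thus, there are at most $C\lambda^dS^{-1/2}(S/a)^{d/2}$ points. □

**Upper bound in part i).** Put $\epsilon=n^{-\alpha}$ and $S_*=\epsilon^{-1/(\beta+1)}$. By (5.13), Lemma 4 applies with $S=S_*$ and $\sigma=CS_*^{-\beta}$. It gives $\bar f$ with $\int(\bar f-f)\preceq\epsilon$. Also, $\bar f(x)\le Ce^{-c|x|}$.

Put $\varphi=-\log\bar f$ and $\Omega=\{\bar f\ge\epsilon\}$. Choose a ball of radius $\lambda=C\ell$ that contains $\Omega$, and outside which $\bar f$ has mass at most $\epsilon$. Our approximations vanish outside this ball.

Partition $\Omega$ into $O(\ell^2)$ sets
$$G=\{x\in\Omega:\ \tau\le\bar f<2\tau,\ \ S\le\max(1,|\nabla\varphi|)<2S\},$$
where $\tau$ and $S\ge1$ are powers of two. If $G$ is nonempty, then $S\le S_*$ and $\tau\le CS^{-\beta}$. The latter follows from (5.13) where $\bar f>\sigma$, because $\bar f=f$ there, and from $\sigma\le CS^{-\beta}$ elsewhere.

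Apply Lemma 5 to each $G$, with an accuracy $a\le1$ specified below. Let $\varphi^-\le\varphi$ be the maximum of all the selected planes. We have $\varphi^-\ge\log(1/\epsilon)-1$ on $\partial\Omega$, and $\varphi^-\le C$ at a maximizer of $\bar f$. By convexity, $e^{-\varphi^-}\le e\epsilon$ outside $\Omega$. That region therefore contributes an error $\preceq\epsilon$.

*The case $\beta\le2$.* Take $a=(\epsilon S^{\beta+1})^{1/2}$ and $g=e^{-\varphi^-}$. On each $G$, the squared Hellinger error relative to $\bar f$ is at most $C\tau a^2|G|\preceq\epsilon$. The number of planes is
$$\preceq\max_{1\le S\le S_*}S^{(d-1)/2}(\epsilon S^{\beta+1})^{-d/4}=\max\{\epsilon^{-d/4},\,\epsilon^{-(d-1)/(2\beta+2)}\}=n\epsilon .$$

*The case $\beta>2$.* Put $h=\epsilon^{1/(\beta+2)}$ and take $a=Sh^2\le1$. There are $\preceq h^{-d}=n\epsilon$ planes, and $\int_\Omega(\varphi-\varphi^-)\preceq h^2$.

Let $T$ be a piecewise polynomial on a grid of side $h$, with $f\le T\le f+Ch^\beta$ on the ball. It has $\preceq h^{-d}$ pieces. Put $g=\min(e^{-\varphi^-},T)$ and $g'=\max(g,\bar f)$. On the ball, $0\le g'-g\le\bar f-f$. On $\Omega$, (1.1) gives
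$$\big(\sqrt{g'}-\bar f^{1/2}\big)^2\le Ch^\beta(\varphi-\varphi^-).$$

In both cases, $H^2(f,g)\preceq\epsilon$, and $g$ is specified by $\preceq n\epsilon$ coefficients bounded by a power of $n$. Rounding these to a polynomially fine grid and applying (B) proves the upper bound.

**Lower bound in part i).** For $\beta\ge2$, use (5.11) with the standard normal density $f_0$, and with $k=2$, $h=n^{-1/(\beta+2+d)}$, and $\tau=h^{\beta-2}$. There is a ball of radius $c/\ell$ on which $f_0\asymp\tau$, and it holds $J\succeq h^{-d}$ cubes. The Hessian of $\log f_\omega$ is $-I+O(a)$, so $f_\omega\in\mathcal L(\beta,L)$. This gives the exponent $(\beta+2)/(\beta+2+d)$.

For $\beta<2$, the family constructed with smoothness two also belongs to $\mathcal L(\beta,L)$. It gives the exponent $4/(d+4)$.

Finally, let $\beta\le1-2/d$. We modify the spherical-cap construction of Kim and Samworth (2016). Choose unit vectors $u_1,\dots,u_{2J}$, with $J\asymp\delta^{-(d-1)/2}$, such that the caps $\{|x|\le1,\ \langle x,u_j\rangle>1-2\delta\}$ are disjoint. Put
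$$\phi_\omega(x)=\min\Big\{1-|x|,\ \min_{j\le J}2\big(1-\delta-\langle x,u_{2j-\omega_j}\rangle\big)\Big\},\qquad f_\omega\propto(\phi_\omega)_+^\beta .$$
Within the unit ball, $\phi_\omega$ differs from $1-|x|$ only in the $J$ selected caps. Hence, the normalizing constant does not depend on $\omega$, and is of order one. Because $\phi_\omega$ is concave and Lipschitz, $f_\omega\in\mathcal L(\beta,L)$.

Each cap has volume of order $\delta^{(d+1)/2}$, and the densities are at most $C\delta^\beta$ on it. A fixed fraction of the cap satisfies $\langle x,u_j\rangle\ge1-\delta$ and $|x|\le1-\delta/2$. There, the density is zero if the cap is selected, and at least $c\delta^\beta$ otherwise. Thus, $H^2(f_\omega,f_{\omega'})$ is comparable to $\delta^{\beta+(d+1)/2}$ times the Hamming distance.

Taking $\delta=cn^{-2/(2\beta+d+1)}$ in (A) gives the lower bound $cJ/n\asymp n^{-(2\beta+2)/(2\beta+d+1)}$. □
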